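\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{rema}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\title{Ranks and Riemann Sums:\\ Short Proofs for Antithetic Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
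We revisit the two principal results of Casarin, Craiu, Frattarolo and Robert on antithetic sampling. We obtain: i) their characterization of uniform marginals by Kullback--Leibler optimality, from one differentiation; ii) a continuous counterexample to their central limit theorem for generalized Latin hypercubes; and iii) a corrected theorem, with a necessary and sufficient condition for the limit they state. The proof of iii) uses only second moments and the central limit theorem for independent variables. It also proves Owen's theorem, on which the original argument rests, for all square-integrable functions.
\end{abstract}
{\it Keywords: Antithetic variables, Central limit theorem, Latin hypercube, Monte Carlo, Rank statistics}

\section{Introduction}

A Monte Carlo estimate of $\I=\int_{[0,1]^p}f(\mathbf{u})\,d\mathbf{u}$ is an average $\hat{\I}_d=d^{-1}\sum_{l=1}^d f(\bU_l)$ over $d$ random points. Dependence among the points can lower the variance, but it raises two questions. Is each point still uniform? Is the scaled error
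\[
S_d=\sqrt d\,(\hat{\I}_d-\I)
\]
still asymptotically normal?

\citet{CCFR} address both questions for a large family of schemes that sample on line segments.\footnote{Our descriptions and statement numbers refer to the arXiv version of October 2021. We have not checked the wording of the theorems in the 2024 journal version.} Their Theorems 1--3 answer the first. Their Theorem 5, which we regard as the main one, concerns the second. It deals with Latin hypercubes in which the positions of the points inside their cells, here called \emph{offsets}, are drawn in each coordinate from a law $\mu$ on $[0,1]^d$. Independent uniform offsets give the design of \citet{MBC}. Two other choices will be relevant.

\begin{example}[Iterated Latin hypercube, \citealp{CM}]\label{ex:ILH}
Start from $d$ independent standard uniforms $V_1,\ldots,V_d$. Repeat any number of times the update $V_l\leftarrow(\pi(l)+V_l)/d$, $l=1,\ldots,d$, each time with a fresh uniform ordering $(\pi(1),\ldots,\pi(d))$ of $0,\ldots,d-1$.
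\end{example}

\begin{example}[Circulant variates $C_d(\{1\})$, \citealp{CCFR}]\label{ex:CCV}
For one standard uniform $W$, let $V_1,\ldots,V_d$ be the numbers
\[
1-W,\qquad \frac{j+W}{d-1},\quad j=0,\ldots,d-2,
\]
in uniformly random order. Each $V_l$ is standard uniform and their sum is $d/2$. These are the offsets used in the experiments of that paper.
\end{example}

For independent offsets, \citet{Stein} identified the limiting variance $\sigma^2$ of $S_d$. \citet{Owen92} proved asymptotic normality for bounded $f$ by computing moments of every order, and \citet{Loh} obtained a Berry--Esseen bound under a third moment by Stein's method. \citet{PS} and \citet{AHT} studied Latin hypercubes built from the ranks of a sample with possibly dependent coordinates. Their limit theorems allow general offsets, require $f$ to have bounded Hardy--Krause variation, and rest on the weak convergence of the empirical copula process.

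Theorem 5 of \citet{CCFR} asserts that $S_d$ converges to $\mathcal N(0,\sigma^2)$ for every bounded $f$, whatever $\mu$ is. The argument reduces to Owen's theorem through a multinomial expansion and the Lebesgue--Besicovitch differentiation theorem. \emph{In this generality the assertion is false, so we cannot prove it as stated}: it fails in Example \ref{ex:CCV} for a continuous $f$. We prove instead that the normal limit holds once an explicit term $B_d$ is subtracted from $S_d$, and that the original conclusion holds exactly when $B_d\to0$ in probability. This recovers the assertion for Example \ref{ex:ILH} with every square-integrable $f$, and for every $\mu$ when $f$ is monotone or H\"older of exponent greater than $1/2$.

The proof uses none of the limit theorems above. We read the permutations off the ranks of an independent, identically distributed (iid) sample and condition on its order statistics. This device is due to \citet{Hajek}, who applied it to linear rank statistics. Its advantage here is that the additive part of $f$, summed over the iid sample, is a function of the order statistics and so cancels identically. Two second-moment estimates then finish the proof, with no higher moments, Stein equation or empirical process.

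Section \ref{sec:seg} treats uniformity on segments and Section \ref{sec:CLT} states the limit theorem. Section \ref{sec:cases} contains its special cases and the counterexample, and Section \ref{sec:disc} concludes. The proofs are collected in the Appendix.

\section{Sampling on Line Segments}\label{sec:seg}

Take vertices $\mathbf x_1,\ldots,\mathbf x_n\in[0,1]^d$ and a set $\mathcal E$ of edges $(i(k),j(k))$, $k=1,\ldots,|\mathcal E|$. The sampler of \citet{CCFR} draws a uniform edge index $K$ and an independent standard uniform $V$, and returns
\[
(U_1,\ldots,U_d)=V\mathbf x_{i(K)}+(1-V)\mathbf x_{j(K)}.
\]
We fix a coordinate $l$ and impose their Assumptions 1 and 2 on it.

\begin{ass}[Admissibility and Range]\label{ass:seg}
The two ends of each edge differ in coordinate $l$. The distinct $l$-th coordinates of the vertices are $0=a_1<\cdots<a_M=1$.
\end{ass}

Edge $k$ projects onto an interval $[a_{\alpha(k)},a_{\beta(k)}]$ of length $L_k>0$. We hold the indices $\alpha(k)<\beta(k)$ fixed and let $\mathbf a$ range over $\mathcal A=\{0=a_1<\cdots<a_M=1\}$. For $m=2,\ldots,M$ put
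\[
q_m(\mathbf a)=\frac1{|\mathcal E|}\sum_{k:\,\alpha(k)<m\le\beta(k)}\frac1{L_k},
\qquad
\Psi(\mathbf a)=-\frac1{|\mathcal E|}\sum_k\log L_k .
\]
In their notation $F_{l,m}=q_m-1$ and $\Psi_l=\Psi$. The next statement contains their Theorems 1, 2 and 3.

\begin{theo}[Uniformity and Optimality]\label{th:unif}
Under Assumption \ref{ass:seg}, $\Psi$ is convex on $\mathcal A$ and equals the Kullback--Leibler divergence of the law of $(U_l,K)$ from the uniform law on $[0,1]\times\{1,\ldots,|\mathcal E|\}$. Moreover, the following are equivalent:
\begin{itemize}
\item[(a)] $q_m(\mathbf a)=1$ for $m=2,\ldots,M-1$;
\item[(b)] $U_l$ is standard uniform;
\item[(c)] $\mathbf a$ minimizes $\Psi$ on $\mathcal A$.
\end{itemize}
\end{theo}

The proof differentiates $\Psi$ with respect to the gaps $a_m-a_{m-1}$. This replaces the auxiliary system, the Poincar\'e lemma and the Hessian of the original. The same calculation is familiar from the likelihood of interval-censored data \citep{GG}.

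\begin{rema}
\citet{CCFR} define $\mathbf a$ as a sorted vector but write the feasible set as a cube. The ordering must be kept. For the cycle with edges $(1,2),(2,3),(3,4),(1,4)$, the vector $(0,\frac13,\frac23,1)$ satisfies (a), yet the unsorted vector $(0,\frac23,\frac13,1)$ has a larger product of lengths.
\end{rema}

\section{A Central Limit Theorem}\label{sec:CLT}

From now on $p$ is fixed, $d\ge2$ tends to infinity, $\D=\{1,\ldots,d\}$ and $\mathcal K=\{0,\ldots,d-1\}$. The function $f:[0,1]^p\to\mathbb R$ is Borel, and $\|\cdot\|$ is the $L^2$ norm of a function on the cube or of a random variable.

\begin{definition}[Generalized Latin Hypercube, \citealp{CCFR}]\label{def:GLH}
Let $\pi_1,\ldots,\pi_p$ be uniform random bijections $\D\to\mathcal K$, and let the vectors $(V^i_1,\ldots,V^i_d)$, $i=1,\ldots,p$, have law $\mu=\mu_d$ on $[0,1]^d$. These $2p$ objects are independent. With $\bpi(l)=(\pi_1(l),\ldots,\pi_p(l))$ and $\bV_l=(V_l^1,\ldots,V_l^p)$, the sample is
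\[
\bU_l=\frac{\bpi(l)+\bV_l}{d},\qquad l\in\D .
\]
We write $\bV$ for the whole array of offsets.
\end{definition}

\begin{ass}[Integrand]\label{ass:f}
One of the following holds:
\begin{itemize}
\item[(U)] every $\mu_d$ has standard uniform marginals, and $\|f\|<\infty$;
\item[(R)] the $\mu_d$ are arbitrary, and $f$ is Riemann integrable, that is, bounded and almost everywhere continuous.
\end{itemize}
\end{ass}

Case (U) covers every bounded $f$ with every antithetic law of the offsets. For other laws some regularity is unavoidable: if all offsets equal $1/2$, only rational points are sampled.

Let $\bX=(X^1,\ldots,X^p)$ be uniform on the cube. The main effects, the residual and its variance are
\[
f_i(u)=\E[f(\bX)\mid X^i=u]-\I,\qquad
r(\mathbf u)=f(\mathbf u)-\I-\sum_{i=1}^pf_i(u_i),\qquad \sigma^2=\|r\|^2,
\]
so that
\begin{equation}\label{eq:degenerate}
\E[r(\bX)\mid X^i]=0,\qquad i=1,\ldots,p .
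\end{equation}
Averaging over the permutations alone produces shifted Riemann sums. We set
\begin{equation}\label{eq:B}
Q_df(\mathbf v)=\frac1{d^p}\sum_{\mathbf k\in\mathcal K^p}f\Big(\frac{\mathbf k+\mathbf v}d\Big),
\qquad
B_d=\E[S_d\mid\bV]=\frac1{\sqrt d}\sum_{l=1}^d\big(Q_df(\bV_l)-\I\big).
\end{equation}

We need one inequality about permutations. It is a crude relative of the variance formulas of \citet{Hoeffding51} and \citet{Owen94,Owen97}.

\begin{lemm}\label{lem:var}
For any functions $h_1,\ldots,h_d:\mathcal K^p\to\mathbb R$,
\[
\Var\Big(\sum_{l=1}^dh_l(\bpi(l))\Big)\le2\sum_{l=1}^d\Var\big(h_l(\bpi(l))\big).
\]
\end{lemm}

\begin{theo}[Central Limit Theorem]\label{th:CLT}
Under Assumption \ref{ass:f}:
\begin{itemize}
\item[(a)] $S_d-B_d$ converges in distribution to $\mathcal N(0,\sigma^2)$;
\item[(b)] $S_d$ converges in distribution to $\mathcal N(0,\sigma^2)$ if and only if $B_d\to0$ in probability.
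\end{itemize}
The value $\sigma=0$ is allowed.
\end{theo}

\section{Special Cases}\label{sec:cases}

\subsection{Ordinary and Iterated Latin Hypercubes}

\begin{coro}\label{cor:ILH}
Let the offsets be as in Example \ref{ex:ILH}, with a number of updates that may be zero and may depend on $d$. If $\|f\|<\infty$, then $S_d$ converges in distribution to $\mathcal N(0,\sigma^2)$.
\end{coro}

With no update this is the theorem of \citet{Owen92} without the boundedness hypothesis. In that case our contribution is the proof, since the statement also follows from Owen's theorem by truncation and the variance bound of \citet{Owen97}.

\subsection{Arbitrary Offsets}

Among Riemann integrable functions, we can say exactly when the law of the offsets does not matter.

\begin{coro}\label{cor:all}
Let $f$ be Riemann integrable. Then $S_d$ converges in distribution to $\mathcal N(0,\sigma^2)$ for every sequence of laws $\mu_d$ on $[0,1]^d$ if and only if
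\[
\varepsilon_d=\sqrt d\sup_{\mathbf v\in[0,1]^p}|Q_df(\mathbf v)-\I|\longrightarrow0 .
\]
A function that is H\"older of exponent $\gamma>1/2$, or nondecreasing in some coordinates and nonincreasing in the others, is Riemann integrable and satisfies this condition.
\end{coro}

\subsection{Circulant Variates: A Counterexample}

Lacunary series are a classical source of slowly converging Riemann sums. They show that $B_d$ cannot be omitted.

\begin{prop}\label{prop:counter}
Let $p=1$, $d_n=64^n$, $N_n=d_n(d_n-1)$, and consider the continuous function
\[
f(u)=\sum_{n\ge1}4^{-n}\cos(2\pi N_nu).
\]
The sequence $(S_d)$ is not tight, and so has no limit law, in either of these cases:
\begin{itemize}
\item[(a)] all offsets equal one standard uniform $W$;
\item[(b)] the offsets are the circulant variates of Example \ref{ex:CCV}.
\end{itemize}
\end{prop}

Both cases meet the hypotheses of Theorem 5 of \citet{CCFR}. The gap in its proof is one of scale. Their Lemma 6 compares the moments of $\hat\I_d$ under two offset laws up to $o(1)$, whereas the method of moments requires that comparison for $\sqrt d(\hat\I_d-\I)$.

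\begin{rema}
The failure does not depend on having $\sigma=0$. For $p=2$, the function $f(u_1)+(u_1-\frac12)(u_2-\frac12)$ has $\sigma^2=1/144$, and the added Lipschitz term changes $B_d$ by $O(d^{-1/2})$.
\end{rema}

\section{Discussion}\label{sec:disc}

The error of a generalized Latin hypercube has two parts. The permutations contribute a normal term whose limit law does not depend on $\mu$, and the offsets contribute $B_d$. The two parts are orthogonal by \eqref{eq:B}, so \eqref{eq:L2} below gives
\[
d\,\E(\hat\I_d-\I)^2=\sigma^2+\E B_d^2+o(1).
\]
Thus no choice of offsets improves on independent ones at order $1/d$. For a rough integrand, offsets driven by a single uniform can do much worse, even if they are exchangeable and have constant sum. These statements do not limit the gains from antithetic offsets at small $d$ or in terms of smaller order.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:unif}}
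\begin{proof}
Given $K=k$, the variable $U_l$ has density $1/L_k$ on $[a_{\alpha(k)},a_{\beta(k)}]$. Hence the divergence is $\E\log(1/L_K)=\Psi$, and $U_l$ has density $q_m$ on $(a_{m-1},a_m)$. With $w_m=a_m-a_{m-1}>0$ we therefore have
\[
\sum_{m=2}^Mw_mq_m=1=\sum_{m=2}^Mw_m .
\]
So (a) and (b) are each equivalent to $q_2=\cdots=q_M$.

The gaps $w_m$ parametrize $\mathcal A$ affinely by the open simplex, and $L_k=\sum_{\alpha(k)<m\le\beta(k)}w_m$. Thus $\Psi$ is convex, because $-\log$ is, and $\partial\Psi/\partial w_m=-q_m$. A differentiable convex function on the positive orthant attains its minimum over the open simplex exactly where all its partial derivatives agree. So (c) is also equivalent to $q_2=\cdots=q_M$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:var}}
\begin{proof}
Each $\bpi(l)$ is uniform on $\mathcal K^p$. We may assume that $h_l$ has mean zero, and we call its variance $s_l^2$. For $l\ne m$, the transition matrix from $\pi_i(l)$ to $\pi_i(m)$ is $A=(J-I)/(d-1)$, where $J$ is the $d\times d$ matrix of ones. It is symmetric, with eigenvalue $1$ on the constants and $-1/(d-1)$ on their orthogonal complement. The transition matrix from $\bpi(l)$ to $\bpi(m)$ is $A^{\otimes p}$, which therefore has norm at most $1/(d-1)$ on functions of mean zero. Hence
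\[
\Cov\big(h_l(\bpi(l)),h_m(\bpi(m))\big)\le\frac{s_ls_m}{d-1}\le\frac{s_l^2+s_m^2}{2(d-1)} .
\]
The right side sums to $\sum_ls_l^2$ over the ordered pairs $l\ne m$.
\end{proof}

\subsection{Proof of Theorem \ref{th:CLT}}
\begin{proof}
Let $\bX_1,\ldots,\bX_d$ be iid uniform on $[0,1]^p$ and independent of $\bV$. Put
\[
\pi_i(l)=\#\{m:X_m^i<X_l^i\},\qquad Z_d=\frac1{\sqrt d}\sum_{l=1}^dr(\bX_l),\qquad \Delta_l=f(\bU_l)-f(\bX_l).
\]
Let $\F$ be generated by $\bV$ and the order statistics of the $p$ samples $(X_1^i,\ldots,X_d^i)$. The ranks of a continuous iid sample are uniform and independent of its order statistics. So the $\pi_i$ are as in Definition \ref{def:GLH} and are independent of $\F$. We show that
\begin{equation}\label{eq:L2}
\|S_d-B_d-Z_d\|\longrightarrow0 .
\end{equation}

Write $Y^\circ=Y-\E[Y\mid\F]$. Then $S_d-B_d=d^{-1/2}\big(\sum_lf(\bU_l)\big)^\circ$. Each sum $\sum_lf_i(X_l^i)$ is $\F$-measurable, so $Z_d^\circ=d^{-1/2}\big(\sum_lf(\bX_l)\big)^\circ$. Subtracting,
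\begin{equation}\label{eq:identity}
S_d-B_d-Z_d=\frac1{\sqrt d}\Big(\sum_{l=1}^d\Delta_l\Big)^{\!\circ}-\E[Z_d\mid\F].
\end{equation}

\emph{The first term.} Given $\F$, the variable $\Delta_l$ is a function of $\bpi(l)$ alone. By Lemma \ref{lem:var}, applied conditionally, the first term of \eqref{eq:identity} has second moment at most $2\max_l\|\Delta_l\|^2$. Given $\bV$ and $X_l^i=x$, the rank $\pi_i(l)$ is binomial$(d-1,x)$. So $d(U_l^i-X_l^i)$ has conditional mean $V_l^i-x\in[-1,1]$ and conditional variance at most $(d-1)/4$, whence
\[
\E|\bU_l-\bX_l|^2\le p/d .
\]
Under (U), both $\bU_l$ and $\bX_l$ are uniform on the cube, so for every Lipschitz $g$
\[
\|\Delta_l\|\le2\|f-g\|+\operatorname{Lip}(g)\sqrt{p/d}.
\]
Lipschitz functions are dense in $L^2$, so $\max_l\|\Delta_l\|\to0$. Under (R), let $\omega_\delta(\mathbf x)$ be the oscillation of $f$ on the open ball of radius $\delta$ about $\mathbf x$ in the cube. Chebyshev's inequality gives
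\[
\|\Delta_l\|^2\le\|\omega_\delta\|^2+\frac{4p\sup f^2}{d\delta^2}.
\]
By dominated convergence $\|\omega_\delta\|\to0$ as $\delta\to0$, so again $\max_l\|\Delta_l\|\to0$.

\emph{The second term.} We use the standard count for degenerate $U$-statistics \citep{Hoeffding48}. For $\mathbf j\in\D^p$ let $\mathbf Y_{\mathbf j}=(X^1_{j_1},\ldots,X^p_{j_p})$, a uniform point of the cube. Given $\F$, each $\bX_l$ is uniform on the grid formed by these $d^p$ points. Thus $\E[r(\bX_l)\mid\F]=\bar r:=d^{-p}\sum_{\mathbf j}r(\mathbf Y_{\mathbf j})$ for every $l$, and
\[
\E\bar r^{\,2}=\E[r(\bX_1)\,\bar r]=\frac1{d^p}\sum_{\mathbf j\in\D^p}\E\big[r(\bX_1)\,r(\mathbf Y_{\mathbf j})\big].
\]
If at most one entry of $\mathbf j$ equals $1$, then $\mathbf Y_{\mathbf j}$ reveals at most one coordinate of $\bX_1$, and the summand vanishes by \eqref{eq:degenerate}. The other $\mathbf j$ form a fraction at most $\binom p2d^{-2}$ of $\D^p$, and their summands are at most $\sigma^2$ by the Cauchy--Schwarz inequality. Hence
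\[
\big\|\E[Z_d\mid\F]\big\|^2=d\,\E\bar r^{\,2}\le\binom p2\frac{\sigma^2}d ,
\]
and \eqref{eq:L2} follows.

\emph{Conclusion.} Part (a) follows from \eqref{eq:L2} and the classical central limit theorem for $Z_d$. Since $Z_d$ is independent of $\bV$, and hence of $B_d$, we also have
\[
\E e^{\mathrm itS_d}=e^{-\sigma^2t^2/2}\,\E e^{\mathrm itB_d}+o(1),\qquad t\in\mathbb R .
\]
So $S_d$ has the limit $\mathcal N(0,\sigma^2)$ if and only if $\E e^{\mathrm itB_d}\to1$ for all $t$, that is, if and only if $B_d\to0$ in probability.
\end{proof}

\subsection{Proof of Corollary \ref{cor:ILH}}
\begin{proof}
An update preserves uniform marginals, so (U) holds. The operator $Q_d$ preserves integrals and, by Jensen's inequality, is a contraction of $L^2$. We claim that for every $g\in L^2$
\begin{equation}\label{eq:ILH}
\Var\Big(\sum_lg(\bV_l)\Big)\le2d\,\|g\|^2 .
\end{equation}
This is clear for independent offsets. An update is the map $\bV\mapsto\bU$ of Definition \ref{def:GLH}. If $\bV$ satisfies \eqref{eq:ILH}, then conditioning on $\bV$ and using Lemma \ref{lem:var} gives
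\[
\Var\Big(\sum_lg(\bU_l)\Big)\le2d\big(\|g\|^2-\|Q_dg\|^2\big)+\Var\Big(\sum_lQ_dg(\bV_l)\Big)\le2d\,\|g\|^2 ,
\]
which proves the claim by induction. Taking $g=Q_df-\I$ yields $\|B_d\|^2\le2\|Q_df-\I\|^2$. The right side tends to zero for continuous $f$, and hence for all $f\in L^2$ by density and contractivity. Theorem \ref{th:CLT}(b) applies.
\end{proof}

\subsection{Proof of Corollary \ref{cor:all}}
\begin{proof}
Sufficiency follows from $|B_d|\le\varepsilon_d$ and Theorem \ref{th:CLT}(b). For necessity, choose for each $d$ a point $\mathbf v$ with $\sqrt d\,|Q_df(\mathbf v)-\I|\ge\varepsilon_d/2$. Let $\mu_d$ be the law of the constant vector $(v_i,\ldots,v_i)$ with $i$ uniform on $\{1,\ldots,p\}$. With probability at least $p^{-p}$ all the $\bV_l$ equal $\mathbf v$, and then $|B_d|\ge\varepsilon_d/2$. So $B_d\to0$ in probability forces $\varepsilon_d\to0$.

Both $Q_df(\mathbf v)$ and $\I$ lie between the lower and upper Darboux sums of $f$ over the closed cells of side $1/d$. For H\"older $f$ these sums differ by $O(d^{-\gamma})$. For monotone $f$, reflect coordinates to make $f$ nondecreasing. The oscillations then telescope along each diagonal chain of cells, and there are at most $pd^{p-1}$ chains, so the sums differ by at most $p(\max f-\min f)/d$. In both cases $f$ is Riemann integrable and $\varepsilon_d\to0$.
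\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}
\begin{proof}
Here $\I=0$ and $|f|\le1/3$. The operator $Q_{N_n}$ annihilates the terms of index less than $n$, whose frequencies lie strictly between $0$ and $N_n$. It maps the $n$-th term to $4^{-n}\cos(2\pi w)$. The later terms contribute at most $4^{-n}/3$ in modulus. So on the event $\{|\cos(2\pi W)|\ge1/2\}$, which has probability $2/3$,
\[
|Q_{N_n}f(W)|\ge4^{-n}/6 .
\]
In case (a), $S_d=\sqrt d\,Q_df(W)$. On this event $|S_{N_n}|\ge\sqrt{N_n}\,4^{-n}/6\to\infty$.

In case (b), the integers $k(d-1)+j$ with $0\le k\le d-1$ and $0\le j\le d-2$ run once through $0,\ldots,d(d-1)-1$. Therefore
\[
\sqrt d\,B_d=Q_df(1-W)+\sum_{j=0}^{d-2}Q_df\Big(\frac{j+W}{d-1}\Big)=Q_df(1-W)+(d-1)\,Q_{d(d-1)}f(W).
\]
On the same event,
\[
|B_{d_n}|\ge8^{-n}\Big(\frac{64^n-1}{6\cdot4^{n}}-\frac13\Big)\longrightarrow\infty .
\]
Since $(S_d-B_d)$ is tight by Theorem \ref{th:CLT}(a), $(S_d)$ is not.
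\end{proof}

\begin{thebibliography}{99}

\bibitem[Aistleitner et~al.(2012)]{AHT}
Aistleitner, C., Hofer, M. and Tichy, R. (2012). A central limit theorem for Latin hypercube sampling with dependence and application to exotic basket option pricing. \emph{International Journal of Theoretical and Applied Finance} 15. arXiv:1311.4698.

\bibitem[Casarin et~al.(2021)]{CCFR}
Casarin, R., Craiu, R.~V., Frattarolo, L. and Robert, C.~P. (2021). Living on the edge: An unified approach to antithetic sampling. arXiv:2110.15124. Journal version: \emph{Statistical Science} 39 (2024), 115--136.

\bibitem[Craiu and Meng(2005)]{CM}
Craiu, R.~V. and Meng, X.-L. (2005). Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. \emph{Annals of Statistics} 33, 661--697.

\bibitem[Gentleman and Geyer(1994)]{GG}
Gentleman, R. and Geyer, C.~J. (1994). Maximum likelihood for interval censored data: Consistency and computation. \emph{Biometrika} 81, 618--623.

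\bibitem[H\'ajek(1961)]{Hajek}
H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Annals of Mathematical Statistics} 32, 506--523.

\bibitem[Hoeffding(1948)]{Hoeffding48}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.

\bibitem[Hoeffding(1951)]{Hoeffding51}
Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Annals of Mathematical Statistics} 22, 558--566.

\bibitem[Loh(1996)]{Loh}
Loh, W.-L. (1996). On Latin hypercube sampling. \emph{Annals of Statistics} 24, 2058--2080.

\bibitem[McKay et~al.(1979)]{MBC}
McKay, M.~D., Beckman, R.~J. and Conover, W.~J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. \emph{Technometrics} 21, 239--245.

\bibitem[Owen(1992)]{Owen92}
Owen, A.~B. (1992). A central limit theorem for Latin hypercube sampling. \emph{Journal of the Royal Statistical Society, Series B} 54, 541--551.

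\bibitem[Owen(1994)]{Owen94}
Owen, A.~B. (1994). Lattice sampling revisited: Monte Carlo variance of means over randomized orthogonal arrays. \emph{Annals of Statistics} 22, 930--945.

\bibitem[Owen(1997)]{Owen97}
Owen, A.~B. (1997). Monte Carlo variance of scrambled net quadrature. \emph{SIAM Journal on Numerical Analysis} 34, 1884--1910.

\bibitem[Packham and Schmidt(2010)]{PS}
Packham, N. and Schmidt, W.~M. (2010). Latin hypercube sampling with dependence and applications in finance. \emph{Journal of Computational Finance} 13(3), 81--111.

\bibitem[Stein(1987)]{Stein}
Stein, M. (1987). Large sample properties of simulations using Latin hypercube sampling. \emph{Technometrics} 29, 143--151.

\end{thebibliography}
\end{document}
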